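\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{thrm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{assp}{Assumption}
\theoremstyle{definition}
\newtheorem{dfnt}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pbar}{\bar{\mathbb{P}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathsf{A}}

\title{Domain Generalization via Pairwise Domain Arbitration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Domain generalization (DG) is often practised with two or three source domains, while its standard guarantees need the number $m$ of domains to grow. We ask how much of the source accuracy of a black-box learner can be kept on an unseen domain when all domains are drawn independently from one meta-distribution. We propose Pairwise Domain Arbitration (PDA), in which a classifier trained on each pair of domains settles disagreements between the two single-domain classifiers. For every meta-distribution, we bound the expected target risk of PDA by an explicit functional of the Lorenz curves of the domain densities. In the worst case over meta-distributions with the same Lorenz curves, the bound is optimal within a factor $6m(m+1)$, even among procedures given the samples and the classifiers trained on all subsets of domains. For strongly unimodal (log-concave) meta-distributions, source error $\eps$ becomes optimal worst-case target risk of order $\eps^{1/2}$, $\eps^{3/4}$ and $\eps$ for $m=1,2,3$. Under the same assumption, three domains with $n$ instances each give risk at most $6d/(n+1)$ for realizable classes of VC dimension $d$. In contrast, for one class with $d=1$, every method that selects a hypothesis from the class has worst-case risk $\Omega((mn)^{-m/(m+1)})$.
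\end{abstract}

\section{INTRODUCTION}

Supervised learning is well understood when a classifier is tested on the distribution that produced its training data. In applications, test data often come from a new camera, hospital or population that contributed nothing to training. Learning for this situation from several labeled sources is called domain generalization (DG; \citealp{blanchard2011}).

Write $\mathcal X$ for the feature space and $\mathcal Y$ for the label space. In the standard model, a domain is a distribution on $\mathcal X\times\mathcal Y$. The $m$ source domains and the target are drawn independently from a meta-distribution $\Pi$, and $n$ instances are observed from each source. The usual bounds for this model \citep{blanchard2011,muandet2013,blanchard2021} contain a term such as $m^{-1/2}$, which no amount of data per domain removes. They say little when $m$ is two or three.

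Our starting point is the work of \citet{hu2019} on multidomain discriminant analysis. They allow both $\PP(Y)$ and $\PP(X|Y)$ to change, assume that $\Pi$ is unimodal with finite variance, and train on two or three domains. They also state an excess risk bound that decays with the total number of instances, whatever the value of $m$. Its proof treats the pooled instances as an independent sample from the test distribution, which the model does not provide, and it does not use unimodality. Some condition on $\Pi$ is needed: if every domain is a point mass, the data contain at most $m$ distinct instances. Two questions remain. When $m$ is small, how much source accuracy can be kept on the target, and by which method? Does unimodality make a few domains enough?

In this paper, we answer the first question for a black-box learner, meaning one about which we know only that its expected error on its own training domains is at most $\eps$. We define a \emph{transfer modulus} $V_m(\eps)$ of $\Pi$ and propose a rule, Pairwise Domain Arbitration (PDA), with expected target risk at most $m(m+1)V_m(\eps)$. This needs no assumption on $\Pi$ or on the kind of shift. Conversely, no way of combining the samples and the classifiers trained on subsets of domains can guarantee less than $V_m(\eps)/6$ over meta-distributions with the same modulus. Thus pairs of domains suffice, up to a factor depending only on $m$. Earlier combination rules need the source densities or estimates of them \citep{mansour2008,mansour2009}. PDA does not, and we show that in this setting knowing them is worth at most one additional domain, up to a similar factor.

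We answer the second question for the log-concave form of unimodality. This assumption is restrictive, since it forces the domains to overlap, but it leaves their density ratios unbounded. Under it, three domains are necessary and sufficient for black-box transfer with only a constant-factor loss. Three domains also give risk $O(d/n)$ for realizable classes of VC dimension $d$, and excess risk $O(\sqrt{d/n})$ for binary labels when the domains share a Bayes classifier in the class. On the other hand, selecting one hypothesis from the class can be polynomially slower than $1/n$ for every fixed $m$, whichever invariance or robustness objective is used.

Section 2 recalls Lorenz curves, and Section 3 defines the modulus and the method. Section 4 states the guarantees, Section 5 works out two examples, and Section 6 concludes. Proofs and related work are in the appendices.

\section{PRELIMINARY ON LORENZ CURVES}

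We use Lorenz curves to describe how often a random domain neglects a given point. Let $\xi\ge0$ be a random variable with $\E\xi\le1$ and quantile function $q$. Its (unnormalized) Lorenz curve \citep{gastwirth1971} is
\begin{equation}
L(u)=\int_0^u q(t)\,dt,\qquad 0\le u\le1 .
\end{equation}
We need three elementary facts.
\begin{itemize}
\item[(L1)] $L$ is convex and nondecreasing, and $0\le L(u)\le u$.
\item[(L2)] After breaking ties at random, $\xi=q(U)$ almost surely for a uniform variable $U$, called the \emph{rank} of $\xi$. Hence $\E[\xi\one\{U\le u\}]=L(u)$. Since $q$ is nondecreasing, $\E[\xi\one_B]\ge L(\Pr(B))$ for every event $B$.
\item[(L3)] If $\xi_k\ge0$, $\E\xi_k\le1$ and $\xi_k\to\xi$ in law, then the Lorenz curves converge uniformly on $[0,1-\delta]$ for each $\delta>0$. Indeed, the quantile functions converge almost everywhere and are at most $1/\delta$ on that interval.
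\end{itemize}

\section{PAIRWISE DOMAIN ARBITRATION}

\subsection{PROBLEM DEFINITION}

Let $\mathcal X$ be a standard Borel space and $\mathcal Y$ a finite set, and write $z=(x,y)$. All learning procedures are assumed jointly measurable.

\begin{assp}[Data-generating process]
The sources $\PP^1,\dots,\PP^m$ and the target $\PP^t$ are independent draws from $\Pi$. Source $s$ comes with a sample $\mathcal D^s$ of $n$ independent instances from $\PP^s$ and an independent random seed $\tau^s$. The records $S^s=(\PP^s,\mathcal D^s,\tau^s)$ are i.i.d.\ and independent of $\PP^t$.
\end{assp}

Assumption 1 is in force throughout. Let $\Pbar=\E\PP^t$ be the mean domain. The \emph{risk} of a classifier $h$ built from the sources is
\begin{equation}
R(h)=\E\,\PP^t(h(X)\ne Y)=\E\,\Pbar(h(X)\ne Y).
\end{equation}

A \emph{base learner} $\A$ maps an unordered finite set of records to a classifier. For nonempty $I\subseteq\{1,\dots,m\}$, put $h_I=\A(S^s:s\in I)$, abbreviated to $h_s$ and $h_{sa}$ for singletons and pairs. An ordinary learner reads only the samples and seeds. Allowing it to depend on $\PP^s$ also covers classifiers supplied by a party that holds more data from the same domains.

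\begin{dfnt}[Source accuracy]
The classifier $h_I$ is \emph{$\eps$-accurate} if $\E\,\PP^s(h_I(X)\ne Y)\le\eps$ for every $s\in I$.
\end{dfnt}

By symmetry, this says that the expected error of $h_I$ on the uniform mixture of its own training domains is at most $\eps$. It places no restriction on $h_I$ outside those domains.

\begin{table}[ht]
\centering
\caption{Main notation}
\begin{tabular}{llll}
\toprule
Notation & Description & Notation & Description\\
\midrule
$m$, $n$ & \# sources, \# instances per source & $h_I$ & classifier trained on domains $I$\\
$\Pi$, $\Pbar$ & meta-distribution, mean domain & $p(z)$ & density relative to $\Pbar$\\
$L_z$ & Lorenz curve of $p(z)$ & $V_m$ & transfer modulus\\
\bottomrule
\end{tabular}
\end{table}

\subsection{COVERAGE MEASURES}\label{sec:cov}

\subsubsection{Local Lorenz Curve}

Fix a refining sequence of finite partitions that generates the Borel sets, and let $C_k(z)$ be the cell of the $k$th partition containing $z$. For $\PP\sim\Pi$, put
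\begin{equation}\label{eq:pk}
p_k(z)=\frac{\PP(C_k(z))}{\Pbar(C_k(z))},\qquad p(z)=\liminf_{k\to\infty}p_k(z).
\end{equation}
By martingale convergence, $p_k\to p$ holds $\Pbar$-almost everywhere, and $p$ is the density of the absolutely continuous part of $\PP$. In particular, $\int fp\,d\Pbar\le\int f\,d\PP$ for $f\ge0$. By Fubini's theorem and Fatou's lemma, for $\Pbar$-almost every $z$ we have $p_k(z)\to p(z)$ almost surely and $\E p(z)\le1$.

\begin{dfnt}[Local Lorenz curve]
The local Lorenz curve $L_z$ is the Lorenz curve of the random variable $p(z)$.
\end{dfnt}

Up to a null set of $z$, this does not depend on the partitions. By (L2), a classifier that errs at $z$ with probability $u$ incurs source error at least $L_z(u)\,\Pbar(dz)$ there. We say that two meta-distributions have \emph{the same Lorenz curves} if the law of $L_z$, with $z$ drawn from the mean domain, is the same for both.

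\subsubsection{Transfer Modulus}

\begin{dfnt}[Transfer modulus]
Consider random triples $(z,u,v)$ with $z\sim\Pbar$ and $0\le u\le v\le1$. The transfer modulus is
\begin{equation}\label{eq:V}
V_m(\eps)=\sup\Big\{\E\big[uv^{m-1}\big]\;:\;\E\big[L_z(u)+uL_z(v)\big]\le\eps\Big\}.
\end{equation}
We call the first expectation the \emph{gain} of the triple and the second its \emph{cost}.
\end{dfnt}

Informally, one domain learns $z$ wrongly with probability $u$, and each other domain fails to correct it with probability $v$. The modulus is nondecreasing and satisfies
\begin{equation}\label{eq:scale}
V_m(t\eps)\le tV_m(\eps)\quad(t\ge1),\qquad V_m(\eps)\ge\eps/2\quad(\eps\le1).
\end{equation}
Both follow from (L1): divide $u$ by $t$ for the first, and take $u=\eps/2$, $v=1$ for the second. The value $V_m(0)=\int\Pr(p(z)=0)^m\,d\Pbar$ is the probability that no source covers the test point.

\subsection{THE ARBITRATION RULE}

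\begin{dfnt}[Undefeated domain]
Domain $s$ is \emph{undefeated} at $x$ if, for every $a\ne s$, either $h_a(x)=h_s(x)$ or $h_{sa}(x)=h_s(x)$.
\end{dfnt}

\begin{lemm}\label{lem:agree}
All domains that are undefeated at $x$ predict the same label there.
\end{lemm}
\begin{proof}
If $s$ and $a$ were undefeated with $h_s(x)\ne h_a(x)$, then $h_{sa}(x)$ would equal both labels.
\end{proof}

PDA returns this common label (Algorithm \ref{alg:pda}). It calls the base learner $m(m+1)/2$ times, has no tuning parameter, and uses no knowledge of $\Pi$ or $\eps$. A single domain can overrule all the others, provided that it wins each of its disputes.

\begin{algorithm}[ht]
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{$m$ source domains; a base learner; a test feature $x$.}
\Output{a label $\hat h(x)$.}
Train $h_s$ on each domain $s$, and $h_{sa}$ on each pair of domains\;
If some domain $s$ is undefeated at $x$, return $h_s(x)$\;
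Otherwise return $h_1(x)$.
\caption{Pairwise domain arbitration}\label{alg:pda}
\end{algorithm}

\section{LEARNING THEORY ANALYSIS}

\subsection{ARBITRARY META-DISTRIBUTIONS}

\begin{thrm}\label{th:upper}
Let $\Pi$ be any meta-distribution. If $h_I$ is $\eps$-accurate whenever $|I|\le2$, then PDA satisfies
\begin{equation}
R(\hat h)\le m\,V_m\big((m+1)\eps\big)\le m(m+1)\,V_m(\eps).
\end{equation}
\end{thrm}

The proof is in Appendix A. For the converse, call a \emph{combiner} any randomized procedure that receives the $m$ labeled samples and all $2^m-1$ classifiers $h_I$, as entire functions, and returns a classifier. This includes pooled training, model selection, voting, stacking and learned gating. A combiner may fit further models of its own, but it cannot rerun the base learner on other data.

\begin{thrm}\label{th:lower}
Fix any $\Pi$, with modulus $V_m$, and any $m,n\ge1$ and $\eps>0$. For every combiner there are a meta-distribution $\Pi'$ on $[0,1)\times\{0,1\}$ and a base learner such that:
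\begin{itemize}
\item[(i)] $\Pi'$ has the same Lorenz curves as $\Pi$, and all its domains share one deterministic labeling function;
\item[(ii)] every $h_I$ is $\eps$-accurate;
\item[(iii)] the combiner has risk at least $V_m(\eps)/6$.
\end{itemize}
If the combiner is also given the exact feature distributions of the sources, the same statement holds with $V_{m+1}(\eps)/3$ in (iii).
\end{thrm}

The proof is in Appendix B. Together, the two theorems determine the best black-box guarantee for given Lorenz curves within a factor $6m(m+1)$. The last statement compares PDA with density-based rules. Up to a factor $O(m^2)$, the guarantee of PDA on $m+1$ domains is as good as that of any combiner with $m$ domains and exact densities.

\subsection{THE NUMBER OF SOURCE DOMAINS}

We next ask when the modulus is linear in $\eps$. Say that $\Pi$ has \emph{coverage order} $\kappa>0$, with constant $\lambda>0$, if $L_z(u)\ge\lambda u^{1+1/\kappa}$ for almost every $z$ and all $u$. This holds whenever $\Pr(p(z)\le t)=O(t^\kappa)$ uniformly in $z$.

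\begin{thrm}\label{th:exp}
Let
\begin{equation}
\theta=\min\Big\{1,\ \frac{\kappa(m+\kappa)}{(1+\kappa)^2}\Big\},
\end{equation}
so that $\theta=1$ if and only if $m\ge2+1/\kappa$. If $\Pi$ has coverage order $\kappa$ with constant $\lambda$, then $V_m(\eps)\le(\eps/\lambda)^\theta$. Conversely, suppose that $L_z(u)\le Cu^{1+1/\kappa}$ for all $u$ and all $z$ in a set of $\Pbar$-measure $b$, where $C\ge1$. Then $V_m(\eps)\ge b\eps^\theta/(2C)$ for $0<\eps\le1$.
\end{thrm}

The proof is in Appendix C. Unimodality controls the coverage order. Following the terminology of \citet{ibragimov1956}, we use its log-concave form.

\begin{dfnt}[Strong unimodality]
$\Pi$ is \emph{strongly unimodal} if, for every bounded measurable $f$, the variable $\int f\,d\PP$ is constant or has a log-concave density.
\end{dfnt}

An example is a mixture of any finite number of fixed distributions whose weights are uniform on a convex subset of the simplex. Both $\PP(Y)$ and $\PP(X|Y)$ may then change.

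\begin{thrm}\label{th:uni}
Let $m\in\{1,2,3\}$ and $0<\eps\le1$.
\begin{itemize}
\item[(a)] A strongly unimodal $\Pi$ has coverage order $1$ with constant $1/2$. With $\eps$-accurate classifiers, PDA then has risk at most $m\big(2(m+1)\eps\big)^{(m+1)/4}$. For $m=3$, the majority vote of $h_1,h_2,h_3$ already has risk at most $6\eps$.
\item[(b)] For every $n$ and every combiner, there are a strongly unimodal meta-distribution and a base learner, with every $h_I$ $\eps$-accurate, for which the risk is at least $\eps^{(m+1)/4}/12$.
\end{itemize}
\end{thrm}

The proof is in Appendix D. The constants do not depend on the dimension, the number of classes or the learner.

\subsection{RATES IN THE SAMPLE SIZE}

The three-domain guarantee extends to excess risk when the domains agree on the best prediction. Their label noise may differ.

\begin{thrm}\label{th:excess}
Let $\Pi$ be strongly unimodal and $m=3$.
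\begin{itemize}
\item[(a)] Suppose that labels are binary and that one classifier $h^*$ is Bayes optimal in almost every domain. If each $h_s$ has expected excess risk at most $\eps$ on its own domain, then their majority vote has risk at most $R(h^*)+6\eps$.
\item[(b)] Suppose instead that labels are real and that the domains share a regression function $f^*$. If the single-domain estimates satisfy $\E\int(f_s-f^*)^2d\PP^s\le\eps$, then their pointwise median $\hat f$ satisfies $\E\int(\hat f-f^*)^2d\Pbar\le6\eps$.
\end{itemize}
\end{thrm}

The proof is in Appendix E. If $h^*$ lies in a class of VC dimension $d$, empirical risk minimization gives $\eps=O(\sqrt{d/n})$ \citep{boucheron2005}. Under these assumptions, and for the 0--1 loss, we thus obtain the square-root decay with a fixed number of domains that \citet{hu2019} sought.

The last theorem concerns learners that know the hypothesis class, so its lower bounds do not rely on the black-box model.

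\begin{thrm}\label{th:vc}
Consider binary problems in which all domains are labeled by the same member of a known class $\mathcal H$ of VC dimension $d$.
\begin{itemize}
\item[(a)] For $m=3$, there is a learner with risk at most $6d/(n+1)$ for every strongly unimodal $\Pi$. For $m\ge2+1/\kappa$, there is a learner with risk at most $m(m+1)d/(\lambda(n+1))$ for every $\Pi$ of coverage order $\kappa$ with constant $\lambda$.
\item[(b)] There is a class with $d=1$ such that, for all $m,n\ge1$, every learner whose output belongs to $\mathcal H$ has risk at least $(mn)^{-m/(m+1)}/80$ for some strongly unimodal $\Pi$. The learner may use the domain index of each instance.
\item[(c)] If $m\le1/\kappa$ and $\mathcal H$ is the class of thresholds, no learner has risk $O(1/n)$ uniformly over meta-distributions of coverage order $\kappa$ with constant $1/2$. For $m=\kappa=1$, this remains true over strongly unimodal ones.
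\end{itemize}
\end{thrm}

The proof is in Appendix F. Part (b) covers every criterion for choosing a member of $\mathcal H$, including invariance penalties and worst-domain risk. To guarantee risk $O(1/N)$ from $N=mn$ instances, such a method needs $\Omega(\log N)$ domains, whereas three suffice in (a).

\section{EXAMPLES}

\subsection{CHANGING CLASS PRIORS}

As in the causal postulate adopted by \citet{hu2019}, let $\PP(Y)$ change independently of $\PP(X|Y)$. Suppose that there are $c\ge2$ classes, that the prior $\pi$ is symmetric Dirichlet with parameter $\alpha\in(0,1)$, and that the law of each class-conditional distribution is strongly unimodal.

Then $p(x,y)=c\pi_y\zeta$, where $\zeta$ is the relative density of the class-conditional and is independent of $\pi_y$. By Theorem \ref{th:uni}(a), the quantile function of $\zeta$ is at least $u/2$, so $\E\zeta^{-\alpha}\le2^\alpha/(1-\alpha)$. Also $\Pr(\zeta\le2)\ge1/2$. Since $\Pr(\pi_y\le t)\asymp t^\alpha$ on $[0,1]$, these two bounds give $\Pr(p(z)\le t)\asymp t^\alpha$ on $[0,1]$. Hence $L_z(u)\asymp u^{1+1/\alpha}$, with constants depending only on $c$ and $\alpha$. By Theorem \ref{th:exp}, $V_m(\eps)=O(\eps)$ exactly when $m\ge2+1/\alpha$.

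\subsection{MISSING SUBPOPULATIONS}

Take finitely many subpopulations with disjoint feature supports. Let each domain be the equal mixture of a uniformly chosen subset containing a fraction $\rho$ of them, and put $w=1-\rho$. Then $L_z(u)=L(u)=(u-w)_+/\rho$. We have $u\le w+L(u)$, and $v^{m-1}\le w^{m-1}+L(v)$ by convexity. Therefore, for $\eps\le1$,
\[
\max\{w^m,\eps/2\}\le V_m(\eps)\le w^m+\eps .
\]
Here arbitration matters. If $\eps=0$, the risk of PDA decays exponentially in $m$. A majority vote of single-domain classifiers can be wrong at every point that most sources miss, and for $\rho<1/2$ the probability of that event tends to one.

\section{CONCLUSION}

We determined, up to a factor $6m(m+1)$, the best expected target risk that can be guaranteed from the source accuracy of a black-box learner and the Lorenz curves of the meta-distribution. Training on single domains and on pairs attains it. Under strong unimodality, three domains are exactly what constant-factor black-box transfer requires.

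Two points are not settled. We have not determined the optimal factor in $m$, which matters when there are many domains. For learners that exploit a known VC class, Theorem \ref{th:vc} only places the number of domains needed for the rate $O(d/n)$ between $\lfloor1/\kappa\rfloor+1$ and $\lceil1/\kappa\rceil+2$. Under strong unimodality, that number is two or three.

\appendix
\section*{Appendix}

\section{Proof of Theorem \ref{th:upper}}

\begin{proof}
We build a triple whose gain controls the risk and whose cost is at most $(m+1)\eps$. Fix $z=(x,y)$, let $W_I$ be the event $h_I(x)\ne y$, and let $J=\{a:W_a\text{ occurs}\}$.

Suppose that some $b\notin J$ has $h_{ab}(x)=y$ for all $a\in J$. Then $b$ is undefeated, and PDA is correct by Lemma \ref{lem:agree}. So an error of PDA implies that $J$ is nonempty and that
\begin{equation}\label{eq:fail}
\text{for every } b\notin J \text{ there is } a\in J \text{ for which } W_{ab}\text{ occurs.}
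\end{equation}

\textbf{The triple.} Put $u=\Pr(W_1)$. If $u=0$, PDA is almost surely correct at $z$, and we set $v=0$. Otherwise let $T^1,\dots,T^{m-1}$ be independent records, each with the law of $S^1$ conditioned on $W_1$. Let $S$ be an independent unconditioned record. Let $B$ be the event that at least one of
\[
\A(S),\ \A(S,T^1),\ \dots,\ \A(S,T^{m-1})
\]
errs at $z$, and set $v=\Pr(B\mid T^1,\dots,T^{m-1})$. Then $u\le v\le1$. Drawing $z\sim\Pbar$ first and then the $T^i$ defines a random triple.

\textbf{Bound of the risk.} Fix a set $J_0$ of size $k$, where $1\le k\le m-1$. The event $\bigcap_{a\in J_0}W_a$ has probability $u^k$. Given this event, the records in $J_0$ are distributed as $T^1,\dots,T^k$, and the other $m-k$ records remain independent and unconditioned. If PDA errs and $J=J_0$, then by \eqref{eq:fail} each of those other records is correct alone and wrong in a pair with one of $T^1,\dots,T^k$. Given the $T^i$, these $m-k$ events are independent, and each has probability at most $v-u$. Hence
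\[
\Pr\big(\hat h(x)\ne y,\ J=J_0\big)\le u^k\,\E(v-u)^{m-k}.
\]
This also holds for $k=m$. Summing over nonempty $J_0$ gives
\begin{equation}\label{eq:gain}
\Pr(\hat h(x)\ne y)\le\E\big[v^m-(v-u)^m\big]\le m\,\E\big[uv^{m-1}\big].
\end{equation}

\textbf{Bound of the cost.} Let $p^1$ be the relative density of $\PP^1$, and put
\[
r_1(z)=\E[p^1(z)\one_{W_1}],\qquad r_2(z)=\E[p^1(z)\one_{W_{12}}],
\]
with $r_2=0$ if $m=1$. By source accuracy, both have $\Pbar$-integral at most $\eps$. By (L2), $L_z(u)\le r_1(z)$. Let $p$ be the relative density of the domain in $S$. Applying (L2) conditionally on the $T^i$, and then a union bound, gives
\[
L_z(v)\le r_1(z)+\sum_{i=1}^{m-1}\E\big[p(z)\one\{\A(S,T^i)\text{ errs at }z\}\mid T^i\big].
\]
The law of $T^i$ is at most $1/u$ times the law of an unconditioned record, so each summand has expectation at most $r_2(z)/u$. Therefore
\[
L_z(u)+u\,\E L_z(v)\le2r_1(z)+(m-1)r_2(z).
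\]
Integrating over $z$ shows that the cost is at most $(m+1)\eps$. Integrating \eqref{eq:gain} now gives the first inequality of the theorem, and \eqref{eq:scale} gives the second.
\end{proof}

\section{Proof of Theorem \ref{th:lower}}

\begin{proof}
We arrange for one list of predictions to have two explanations. In the first, domain $a$ is wrong and misleads every set containing it. In the second, $a$ is right and every set omitting it is wrong. Write $V=V_m(\eps)$, which is positive by \eqref{eq:scale}.

\textbf{Step 1: discretization.} Choose a triple of cost at most $\eps$ and gain above $0.99V$, and multiply $u$ and $v$ by $1-\delta$. For small $\delta>0$, the gain exceeds $0.98V$, the cost is at most $(1-\delta)\eps$ by (L1), and $v\le1-\delta$.

Write $(u,v)$ as a function of $z$ and an independent uniform variable, and append that variable as a coordinate of every domain. This preserves the Lorenz curves and makes the mean domain nonatomic. A standard Borel space with a nonatomic probability measure is Borel isomorphic to the unit interval with Lebesgue measure \citep[Theorem 17.41]{kechris1995}. We may therefore assume that the domains live on $[0,1)$, that $\Pbar$ is Lebesgue measure, and that $u,v$ are functions of $z$. The original labels play no further role.

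Replace $u,v$ by their averages on dyadic intervals of length $2^{-k}$, and replace $L_z$ by the Lorenz curve of the corresponding $p_k(z)$ in \eqref{eq:pk}. The averages converge almost everywhere. By (L3) and bounded convergence, the gain and cost converge to their previous values. We thus obtain intervals $C_1,\dots,C_M$ of length $1/M$ and numbers $0\le u_j\le v_j\le1$ such that
\begin{equation}\label{eq:disc}
G:=\frac1M\sum_j u_jv_j^{m-1}\ge0.97V,\qquad
\frac1M\sum_j\big[L_j(u_j)+u_jL_j(v_j)\big]\le\eps,
\end{equation}
where $L_j$ is the Lorenz curve of $M\PP(C_j)$.

\textbf{Step 2: the domains.} Let $K$ be a large multiple of $4$. To draw a new feature distribution, take $K$ independent domains from Step 1 and place them side by side in $[0,1)$, each with length and mass $1/K$. The mean is again Lebesgue measure, and the Lorenz curves are those of $\Pi$.

There are $KM$ cells $(i,j)$, where $i$ indexes the copy. Source $s$ gives cell $(i,j)$ mass $\xi^s_{ij}/(KM)$, where $\xi^s_{ij}$ has Lorenz curve $L_j$. Let $U^s_{ij}$ be its rank, with ties broken independently using $\tau^s$. For fixed $j$, these ranks are independent over $i$ and $s$.

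Split the copies into four equal groups, indexed by a type in $\{\mathrm A,\mathrm B\}$ and a label in $\{0,1\}$. Every point receives the label of its group. For each $j$ and each group of type B, declare $\lfloor u_jK/4\rfloor$ of its cells $(i,j)$ \emph{active}.

\textbf{Step 3: the base learner.} The classifier $h_I$ is constant on cells. It is wrong on cell $(i,j)$ exactly in the following cases:
\begin{itemize}
\item the cell has type A, $\min_{s\in I}U^s_{ij}\le u_j/m$, and $\max_{s\in I}U^s_{ij}\le v_j$;
\item the cell has type B, is active, and $\max_{s\in I}U^s_{ij}\le(1-1/m)v_j$.
\end{itemize}
This is a symmetric function of the records in $I$. Fix $s\in I$. An error on a cell of type A requires either $U^s_{ij}\le u_j/m$, or $U^s_{ij}\le v_j$ together with another rank at most $u_j/m$. By (L2) and independence,
\[
\E\big[\xi^s_{ij}\one\{h_I\text{ is wrong on }(i,j)\}\big]\le L_j(u_j)+u_jL_j(v_j).
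\]
On an active cell the same expectation is at most $L_j(v_j)$, and at most a fraction $u_j$ of the type B cells with index $j$ are active. By \eqref{eq:disc}, every $h_I$ is $\eps$-accurate.

\textbf{Step 4: ambiguous patterns.} The \emph{pattern} of a cell is the list of the values of all $h_I$ on it. For $a\in\{1,\dots,m\}$ and $\sigma\in\{0,1\}$, consider the pattern
\[
h_I=\sigma\ \text{ if } a\in I,\qquad h_I=1-\sigma\ \text{ if } a\notin I.
\]
These $2m$ patterns are distinct. A cell of type A with label $1-\sigma$ shows this pattern if $U^a_{ij}\le u_j/m$ and $u_j/m<U^b_{ij}\le v_j$ for all $b\ne a$. Since $u_j\le v_j$ and $(1-1/m)^{m-1}\ge1/e$, this has probability
\[
\frac{u_j}{m}\Big(v_j-\frac{u_j}{m}\Big)^{m-1}\ge\frac{u_jv_j^{m-1}}{em}.
\]
An active cell with label $\sigma$ shows the same pattern if $U^a_{ij}>(1-1/m)v_j$ and $U^b_{ij}\le(1-1/m)v_j$ for all $b\ne a$. This has probability at least $v_j^{m-1}/(em)$.

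By the law of large numbers, the following event has probability tending to one as $K\to\infty$: for each of the $2m$ patterns and each label, at least a fraction $0.99G/(4em)$ of all cells have that pattern and that label.

\textbf{Step 5: hiding the cells.} Rearrange the cells by a permutation. Each permutation defines a meta-distribution and a base learner satisfying (i) and (ii). Choose it uniformly at random, independently of the unpermuted records.

In addition to its input, reveal to the combiner the unpermuted records and the new positions of the at most $mn$ cells containing a sample point. Given all this information, the permutation of the unsampled cells is uniform among the bijections that respect the observed patterns. Thus the label at an unsampled position is that of a uniformly chosen unsampled cell with the same pattern. For each pattern, the conditional expected error is at least the total length of its unsampled cells that carry the less frequent label. On the event in Step 4, the sum over patterns is at least
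\[
2m\cdot\frac{0.99G}{4em}-\frac{mn}{KM}.
\]
Since $0.99\cdot0.97/(2e)>1/6$, the risk averaged over permutations is at least $V/6$ for large $K$. Some permutation therefore satisfies (iii).

\textbf{Known feature distributions.} Apply Step 1 with $m+1$ in place of $m$, so that $G=M^{-1}\sum_ju_jv_j^m\ge0.97V_{m+1}(\eps)$. Use the feature distributions of Step 2. Now declare $\lfloor u_jK\rfloor$ cells with index $j$ active, and give all cells independent uniform labels, fixed across domains. Let $h_I$ return $0$ on an active cell if $\max_{s\in I}U^s_{ij}\le v_j$, and the true label in all other cases. For every labeling, its source error is at most $M^{-1}\sum_ju_jL_j(v_j)\le\eps$.

Condition on the feature distributions, the seeds and the sampled features. Consider an unsampled active cell whose $m$ ranks are all at most $v_j$. Every classifier returns $0$ there, so its label is independent of the combiner's input. The expected total length of these cells tends to $G$ as $K\to\infty$. The risk averaged over labelings is therefore at least $G/2-o(1)$, and for large $K$ some labeling gives risk at least $V_{m+1}(\eps)/3$.
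\end{proof}

\section{Proof of Theorem \ref{th:exp}}

\begin{proof}
Put $\gamma=\kappa/(1+\kappa)$ and $\beta=(m-1)\gamma$. Then
\[
\gamma(1-\beta)+\beta=\frac{\kappa(m+\kappa)}{(1+\kappa)^2}.
\]
This is at least $1$ exactly when $\beta\ge1$, that is, when $m\ge2+1/\kappa$.

Let $\eta=\eps/\lambda$. A triple of cost at most $\eps$ satisfies $\E u^{1/\gamma}\le\eta$ and $\E[uv^{1/\gamma}]\le\eta$. If $\beta\ge1$, then $v^{m-1}\le v^{1/\gamma}$, so the gain is at most $\eta$. If $\beta<1$, the inequalities of H\"older and Jensen give
\[
\E[uv^{m-1}]\le(\E u)^{1-\beta}\big(\E[uv^{1/\gamma}]\big)^\beta\le\eta^{\gamma(1-\beta)+\beta}=\eta^\theta .
\]

For the converse, the case $\beta\ge1$ follows from \eqref{eq:scale}. If $\beta<1$, take $u=\eps^\gamma$ and $v=\eps^{\gamma(1-\gamma)}$ on the given set, and $u=v=0$ elsewhere. The cost is at most $2C\eps$ and the gain is $b\eps^\theta$. Apply \eqref{eq:scale} with $t=2C$.
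\end{proof}

\section{Proof of Theorem \ref{th:uni}}

We call a random variable log-concave if it is constant or has a log-concave density. Such variables have log-concave survival functions, and independent sums of them are log-concave \citep{prekopa1973}. The next lemma is a classical comparison with the exponential law \citep{barlow1975}, whose proof we include.

\begin{lemm}\label{lem:lc}
A nonnegative log-concave variable $\xi$ with mean $1$ has $L(u)\ge u^2/2$.
\end{lemm}
\begin{proof}
The constant case is immediate. Otherwise $-\log\Pr(\xi>t)$ is convex, so its inverse $g(t)=q(1-e^{-t})$ is concave and nonnegative. Hence $g(t)-t$ can change sign only once, from positive to negative. Its integral against $e^{-t}dt$ over $(0,\infty)$ is $\E\xi-1=0$, so its integral over every initial interval is nonnegative. Changing variables gives $L(u)\ge\int_0^u-\log(1-s)\,ds\ge u^2/2$.
\end{proof}

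\begin{lemm}\label{lem:maj}
Let $\mu$ be a random finite measure on a standard Borel space, with finite mean $\bar\mu$. Suppose that $\mu(B)$ is log-concave for every Borel set $B$. Then its local Lorenz curves relative to $\bar\mu$ satisfy $L_z(u)\ge u^2/2$ for almost every $z$.

Moreover, let $F$ be a jointly measurable random set, possibly dependent on $\mu$. If $F^\dagger$ is the set of points lying in at least two of three independent copies of $F$, then $\E\bar\mu(F^\dagger)\le6\,\E\mu(F)$.
\end{lemm}
\begin{proof}
Define $p_k$ and $p$ as in \eqref{eq:pk}, using $\mu$ and $\bar\mu$. Each $p_k(z)$ is log-concave with mean $1$. Lemma \ref{lem:lc} and (L3) give the first claim for $u<1$, and continuity gives it for $u=1$. With $u(z)=\Pr(z\in F)$, a union bound and (L2) give
\[
\Pr(z\in F^\dagger)\le3u(z)^2\le6L_z(u(z))\le6\,\E[p(z)\one_F(z)].
\]
Integrate against $\bar\mu$.
\end{proof}

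\begin{proof}[Proof of Theorem \ref{th:uni}]
(a) Apply Lemma \ref{lem:maj} with $\mu=\PP^1$ and $F=\{(x,y):h_1(x)\ne y\}$. This gives the coverage order. It also gives the bound for the majority vote, which errs only where at least two voters err. For $\kappa=1$ and $m\le3$ we have $\theta=(m+1)/4$, so Theorems \ref{th:upper} and \ref{th:exp} give the bound for PDA.

(b) Let $\Pi$ be the law of $U\delta_{z_0}+(1-U)\delta_{z_1}$, where $z_0\ne z_1$ and $U$ is uniform. It is strongly unimodal and has $L_z(u)=u^2$ at both points. Theorem \ref{th:exp} gives $V_m(\eps)\ge\eps^{(m+1)/4}/2$. Now apply Theorem \ref{th:lower}. Under the $\Pi'$ built in Appendix B, each statistic $\int f\,d\PP$ is a sum of independent statistics of the same form under $\Pi$. Hence $\Pi'$ is strongly unimodal.
\end{proof}

\section{Proof of Theorem \ref{th:excess}}

\begin{proof}
(a) For a domain $\PP$, define
\[
\mu(B)=\PP(X\in B,\ Y=h^*(X))-\PP(X\in B,\ Y\ne h^*(X)).
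\]
Bayes optimality makes $\mu$ a nonnegative measure, and strong unimodality makes each $\mu(B)$ log-concave. The excess risk of $h$ is $\mu\{h\ne h^*\}$ on $\PP$ and $\bar\mu\{h\ne h^*\}$ on $\Pbar$. Apply Lemma \ref{lem:maj} to the first source, with $F=\{h_1\ne h^*\}$.

(b) If $(\hat f-f^*)^2>t$ at a point, then $(f_s-f^*)^2>t$ there for at least two values of $s$. Lemma \ref{lem:maj} gives
\[
\E\,\Pbar\{(\hat f-f^*)^2>t\}\le6\,\E\,\PP^1\{(f_1-f^*)^2>t\}.
\]
Integrate over $t>0$.
\end{proof}

\section{Proof of Theorem \ref{th:vc}}

\begin{proof}
(a) Given $n$ i.i.d.\ instances from any distribution labeled by a member of $\mathcal H$, the one-inclusion graph algorithm has expected error at most $d/(n+1)$ on that distribution \citep{haussler1994}. Use it to obtain $h_s$. For a pair of domains, toss $n$ fair coins and take, after each toss, the next unused instance of the selected domain. This gives $n$ i.i.d.\ instances from their uniform mixture, on which we train $h_{sa}$. The seeds order the pair and supply the coins, so the procedure is symmetric. All these classifiers are $d/(n+1)$-accurate. Apply Theorem \ref{th:uni}(a) for the first claim, and Theorems \ref{th:upper} and \ref{th:exp} for the second.

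(b) Let $\mathcal X=\{(k,i):k\ge2,\ 0\le i\le k\}$, and let $\mathcal H$ consist of the indicators of $\{(k,0),(k,i)\}$ for $1\le i\le k$. Two points can both be labeled $1$ only if they form such a pair, and then no hypothesis labels $(k,i)$ with $1$ and $(k,0)$ with $0$. Hence $d=1$.

Put $N=mn$ and $k=\lceil N^{m/(m+1)}\rceil+1\le3N^{m/(m+1)}$. Call $(k,1),\dots,(k,k)$ the leaves, and choose the target hypothesis by choosing its leaf $i^*$ uniformly. A domain gives mass $0$ to leaf $i^*$, mass $U_i/(2k)$ to each other leaf $i$, and the remaining mass to $(k,0)$. The $U_i$ are independent and uniform, so for each $i^*$ the meta-distribution is strongly unimodal. Every hypothesis other than the target has error at least $1/(4k)$ under $\Pbar$. By symmetry, $i^*$ is uniform among the unsampled leaves given the data.

Let $t=\min\{1,k/N\}$, and call a leaf $i\ne i^*$ faint if $U_i\le t$ in all $m$ sources. Since $(k-1)t^m\ge1$, a faint leaf exists with probability at least $1-1/e$. Given the domains, the first faint leaf is sampled with probability at most $Nt/(2k)\le1/2$. So with probability at least $(1-1/e)/2$ there are two or more unsampled leaves, in which case the learner misses the target with conditional probability at least $1/2$. Its risk averaged over $i^*$ is at least
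\[
\frac{1-1/e}{16k}\ge\frac{1}{80}N^{-m/(m+1)}.
\]

(c) Let the feature distribution be $\xi\,\mathrm{Unif}[0,1]+(1-\xi)\delta_2$, where $\xi=U^{1/\kappa}/2$ and $U$ is uniform. Let the label be $\one\{x>t\}$ for a fixed $t\in[0,1]$. Then $L_z(u)=u^{1+1/\kappa}$ for $x\in[0,1]$, and $L_z(u)\ge u/2$ for $x=2$. The coverage order is thus $\kappa$ with constant $1/2$. For $\kappa=1$ every statistic is affine in $U$, so the meta-distribution is strongly unimodal.

Choose $t$ uniformly, and suppose that $J$ training features fall in $[0,1]$. Given the data, $t$ is uniform in one of the $J+1$ gaps. If this gap has length $\ell$, any classifier has conditional expected Lebesgue error at least $\ell/4$. Also $\E[\ell\mid J]=2/(J+2)$. By Jensen's inequality, the risk averaged over $t$ is at least
\[
\E\xi\cdot\E\frac1{2(J+2)}\ \ge\ \E\xi\cdot\E\frac1{2\big(n\sum_s\xi^s+2\big)}.
\]
Multiplied by $n$, the right side increases to $\frac12\E\xi\cdot\E[1/\sum_s\xi^s]$. For small $r$ we have $\Pr(\sum_s\xi^s\le r)\ge(2r/m)^{m\kappa}$, so this limit is infinite when $m\kappa\le1$.
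\end{proof}

\section{Related Work}

The closest earlier work is on multiple-source adaptation. \citet{mansour2008,mansour2009} combine classifiers that have error $\eps$ on their own sources by weighting them with the source densities, and \citet{cortes2021} replace the densities by an estimated domain posterior. The bounds of \citet{mansour2009} are linear in $\eps$ under a bounded density ratio. Under a finite R\'enyi divergence of order $\alpha$ they are of order $\eps^{(\alpha-1)/\alpha}$, with a nearly matching lower bound. Power-law losses for fixed distributions also underlie the transfer exponents of \citet{hanneke2019}. Our black-box formulation is modeled on that of Mansour et al. The difference is that our domains are independent draws, so a classifier cannot align its errors with the gaps in domains that it has not seen. This permits a linear bound with unbounded density ratios and no density estimation.

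Resolving disagreements with a further classifier goes back to \citet{schapire1990} and to the arbiters of \citet{chan1993}. \citet{simon2015} votes among classifiers trained on nested samples. \citet{adenali2024} prove that a majority of three empirical risk minimizers is optimal in expectation on a single distribution. Lemma \ref{lem:maj} uses their device of squaring the pointwise error probability, and the type A cells of Appendix B resemble the nested errors in their lower bound for Simon's scheme. In realizable learning without distribution shift, restricting the output to the class costs at most a logarithmic factor (see \citealp{bousquet2020}). In Theorem \ref{th:vc}(b) the cost is polynomial.

Within DG, \citet{dwork2025} characterize, up to polylogarithmic factors, how many domains are needed to keep the error below a threshold on most unseen domains. Their bounds improve as $m$ grows, whereas we fix $m$ and let the source error decrease. \citet{garg2021} show computational advantages of knowing which instances share a domain. Random density ratios are also used as a model of shift in statistical inference (e.g., \citealp{jin2026}). Empirically, invariance objectives often fail to improve on pooled training \citep{gulrajani2021}, while ensembles can improve on it \citep{arpit2022}. Theorem \ref{th:vc} gives a worst-case separation of the same kind, although we make no claim that it explains those experiments.

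\end{document}
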